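# On Non-convex Penalization in Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness requirement in a multi-armed bandit can be expressed as a penalty on the frequencies with which the arms are pulled. Existing theory mostly concerns convex penalties. We determine which Lipschitz penalties can be learned, convex or not.

For stochastic rewards and an unknown horizon, the criterion is that the path of optimal allocations has no jumps as the mean vector moves along a generic line. This is strictly weaker than convexity. Suppose that it holds and that optimal allocations give every arm a share bounded away from zero. Then one policy matches the known-horizon minimax regret, up to constants, at every horizon, and has bounded regret for almost every mean vector. If the criterion fails, every policy has regret $T^{1-o(1)}$ infinitely often. Without the condition on shares the criterion is the same, but the attainable exponents are tied to the diameters of polytopes.

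For adversarial rewards whose range covers the marginal penalty, the minimax regret is $\Gamma T\pm\tilde O(\sqrt{KT})$, where $\Gamma$ is the largest gap between the penalty and its convex envelope.

## 1 Introduction

In the stochastic multi-armed bandit (MAB) problem (Robbins, 1952), a learner repeatedly chooses among $K$ arms and competes with the arm of largest mean. A good policy eventually neglects all other arms, which is often unacceptable when the arms are workers, products or suppliers. Li et al. (2019) and Patil et al. (2020) therefore require arm $k$ to receive a fraction $\tau_k$ of the pulls.

Fang, Li and Samorodnitsky (2022) replace this constraint by a charge $A_k(\tau_kT-N_k(T))_+$, where $N_k(T)$ counts the pulls of arm $k$. Their hard-threshold UCB rule does not use $T$, and they control its shortfalls uniformly over time. They also observe that the penalty acts like the LASSO: arms lose their quotas one at a time as the rates decrease. General convex penalties were studied by Agrawal and Devanur (2014), Berthet and Perchet (2017) and Fontaine et al. (2019).

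The LASSO analogy raises the question of which other penalties can be used. Statisticians often prefer the concave penalties SCAD (Fan and Li, 2001) and MCP (Zhang, 2010). Non-convexity also arises when contractual damages are capped, or when a firm targets a given level of market concentration. For a known horizon, exploring and then committing gives regret $O(T^{2/3})$ for every Lipschitz penalty. Ben-Porat and Torkan (2023) obtain this rate, up to logarithms, for non-convex exposure constraints. However, fairness is usually checked at times the learner does not choose, and rewards need not be stationary.

We give a necessary and sufficient condition for each of these two situations. In the table, $R^*(T)$ is the minimax regret when $T$ is known, and $\eta>0$ is arbitrary.

| Setting | Criterion | Regret if it holds | Regret if it fails |
|---|---|---|---|
| Stochastic, unknown $T$, positive shares | no jumps | $O(R^*(T)+1)$ | $\ge T/\log^{1+\eta}T$ infinitely often |
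| Stochastic, unknown $T$, general | no jumps | $O(T/\log^2T)$; $O(T^{1-\delta})$ if semialgebraic | the same lower bound |
| Adversarial, marginal penalty at most 1 | convexity | $\tilde O(\sqrt{KT})$ | $\Gamma T\pm\tilde O(\sqrt{KT})$ |

The main work is in the upper bounds of the first two rows. Past pulls cannot be undone, so the learner must steer its allocation through a non-convex set of good allocations, and fast enough to keep up with its own estimates. We show that absence of jumps, with no smoothness assumption, makes this possible. To our knowledge, neither characterization has appeared before.

**Notations.** We write $\Delta$ for the probability simplex in $\mathbb R^K$, with $K\ge2$, and put $\mathcal U=(0,1)^K$. An unmarked norm is the sup norm, and cubes are closed and axis-parallel. Unless called universal, constants $c,C>0$ may depend on $K$ and on the penalty, but not on $T$ or the rewards.

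## 2 The Penalized Regret and the Solution Path

Arm $k$ gives i.i.d. 1-sub-Gaussian rewards with mean $\mu_k\in[0,1]$. Our stochastic lower bounds use Gaussian rewards of variance one. Let $x_t=N(t)/t\in\Delta$ be the allocation after $t$ rounds. At time $T$ the learner is charged $T\Phi(x_T)$, where the known penalty satisfies
$$|\Phi(x)-\Phi(y)|\le\tfrac\lambda2\|x-y\|_1 .$$
Thus reassigning one pull changes the charge by at most $\lambda$. Fang et al. take $\Phi(x)=\sum_kA_k(\tau_k-x_k)_+$.

A prophet who knows the mean vector $\nu$ obtains
$$V(\nu)=\max_{x\in\Delta}\{\langle\nu,x\rangle-\Phi(x)\}$$
per round. Let $S(\nu)$ be the set of maximizers, and put $\ell_\nu(x)=V(\nu)-\langle\nu,x\rangle+\Phi(x)$. The following facts are standard.

1. $V$ is convex on $\mathbb R^K$, $\partial V(\nu)=\operatorname{conv}S(\nu)$, and $S$ has a closed graph.
2. $\ell_\mu$ is Lipschitz, and $|\ell_\mu(x)-\ell_\nu(x)|\le2\|\mu-\nu\|$.

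The penalized regret of a policy $\pi$ is $R_\pi(T,\mu)=T\,\mathbb E\,\ell_\mu(x_T)$. Taking suprema over all admissible reward distributions, define
$$R_\pi(T)=\sup R_\pi(T,\mu),\qquad M_\pi(T)=\sup\,\mathbb E\Big[\sup_{t\ge T}\ell_\mu(x_t)\Big],\qquad R^*(T)=\inf_\pi R_\pi(T).$$
The infimum is taken separately for each $T$, so $R^*$ describes a learner who knows the horizon. Clearly $R_\pi(T)\le TM_\pi(T)$.

**Definition.** The penalty has a *jump* at $\mu\in\mathcal U$ if $S(\mu)$ is contained in a line and is not convex. It is *jump-free* if there is no such $\mu$.

Convex penalties are jump-free. The next lemma explains the name.

**Lemma 2.1.** *$\Phi$ is jump-free if and only if the solution path $\bigcup_{\nu\in[u,w]}S(\nu)$ is connected for almost every $(u,w)\in\mathcal U^2$.*

The *guaranteed share* is
$$\kappa=\inf\{x_k:\ k\le K,\ x\in S(\nu),\ \nu\in\mathcal U\}.$$
For the penalty of Fang et al. with all $A_k\ge1$, it is at least $\min_k\tau_k$.

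When $T$ is known, one can pull every arm $n$ times, clip the sample means into $[1/T,1-1/T]^K$, and aim at an allocation that is optimal for the result. With $n\approx T^{2/3}$ this gives $R^*(T)=O(T^{2/3})$. If $\kappa>0$, the target remains reachable with $n=\lfloor\kappa T\rfloor$, and so
$$R^*(T)=O(\sqrt T). \tag{1}$$

## 3 A Path-Following Algorithm

Counts cannot decrease, so the logarithm of a share can fall at most as fast as $\log t$ grows. This suggests the metric
$$d_\epsilon(x,x')=\sum_k\big|\log(x_k+\epsilon)-\log(x'_k+\epsilon)\big|$$
on $\Delta_\kappa=\{x\in\Delta:\min_kx_k\ge\kappa\}$, defined when $\kappa+\epsilon>0$.

The algorithm uses resolutions $r_j$ and exploration floors $\epsilon_j$, $j\ge0$, in one of three tunings.

- **Tuning I** (for $\kappa>0$): $r_j=\rho^{-j}/4$ and $\epsilon_j=0$, where $\rho$ is a large integer fixed in Appendix B.
- **Tuning II** (for semialgebraic $\Phi$): $r_j=\epsilon_j=4^{-2^j}$.
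- **Tuning III** (for any $\Phi$): $r_j=\epsilon_j=2^{-j-2}$.

Let $\mathcal Q_j$ be the family of cubes of side $r_j$ that tile $[r_j,1-r_j]^K$. For a cube $Q$, write $S(Q)=\bigcup_{\nu\in Q}S(\nu)$. The following lemma supplies a road map that depends only on $\Phi$.

**Lemma 3.1.** *Let $\Phi$ be jump-free. There are hubs $\xi(Q)\in S(Q)$, one for each $Q\in\bigcup_j\mathcal Q_j$, with the following property. Let $Q\in\mathcal Q_{j-1}$ and $Q'\in\mathcal Q_j$. Let $Q^*\subset[r_j,1-r_j]^K$ be a smallest cube containing both, and let $r^*$ be its side. Then $\xi(Q)$ and $\xi(Q')$ are joined by a route inside $S(Q^*)$ whose $d_{\epsilon_j}$-length is at most*
$$8K\sqrt{\frac{1+\log(r^*/r_j)}{\kappa+\epsilon_{j+1}}}. \tag{2}$$
*If $\Phi$ is semialgebraic and $\epsilon_j>0$, the length is also at most $C\log(1/\epsilon_j)$.*

The algorithm moves a point $\gamma(t)$ along these routes in continuous time, and the pulls track it. Put $t_j=(K+1)(K+3)r_j^{-2}/(\kappa+\epsilon_j)$.

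> **Algorithm 1: Path-Following.**
>
> **Initialization.** Fix $Q_0\in\mathcal Q_0$. Until time $s_1=t_1$, keep $\gamma(t)=\xi(Q_0)$ and $\epsilon(t)=\epsilon_0$.
>
> **Stage $j=1,2,\dots$,** starting at time $s_j$:
> 1. For each arm, average its first $r_j^{-2}$ rewards not used in earlier stages. Call the resulting vector $\hat\mu_j$, and let $Q_j$ be the nearest cube of $\mathcal Q_j$.
> 2. Lower the floor as $\epsilon(t)=\epsilon_{j-1}s_j/t$ until it equals $\epsilon_j$. This step is void in Tuning I.
> 3. Move $\gamma(t)$ along the route from $\xi(Q_{j-1})$ to $\xi(Q_j)$, at unit $d_{\epsilon_j}$-speed on the clock $\log t$.
> 4. Wait until $t_{j+1}$, unless that time has passed. The current time is $s_{j+1}$.
>
> **Pulling.** Put $y_k(t)=\dfrac{\gamma_k(t)+\epsilon(t)}{1+K\epsilon(t)}$. In round $t$, pull the first arm with $N_k(t-1)<t\,y_k(t)$.

We compare this with two existing methods. *Hard-threshold UCB* (Fang et al., 2022) favors arms that are below a fixed quota. Our pulling rule uses a similar test with a moving quota, as in the tracking rules of Garivier and Kaufmann (2016). *Upper-confidence Frank–Wolfe* (Berthet and Perchet, 2017) relies on convexity to ensure that averages of good allocations are good. Algorithm 1 instead controls the whole trajectory of the allocation.

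## 4 Theoretical Analysis of the Path-Following Algorithm

**Learnability.** Our main result is the following characterization.

**Theorem 4.1.** *For every Lipschitz penalty, the following are equivalent.*

- *(a) $\Phi$ is jump-free.*
- *(b) Some policy satisfies $M_\pi(T)\to0$.*
- *(c) Some policy satisfies $\sum_TR_\pi(T)/T^2<\infty$.*

*If $\kappa>0$, they are also equivalent to:*

- *(d) Some policy satisfies $R_\pi(T)\le C\,(R^*(T)+1)$ for all $T$.*

Below, Theorem 4.3 shows that (a) implies (b) and (c), and Theorem 4.4 gives both converses. Theorem 4.2 shows that (a) implies (d), and (d) implies (c) by (1).

### 4.1 Regret Analysis: Upper Bounds

Define
$$\omega_T=\sup\Big\{V(\nu+h)+V(\nu-h)-2V(\nu):\ \nu\pm h\in[0,1]^K,\ \|h\|\le\tfrac1{2\sqrt T}\Big\}.$$

**Theorem 4.2.** *Let $\Phi$ be jump-free with $\kappa>0$, and let $\pi$ be Algorithm 1 with Tuning I.*

- *(a) (Gap-independent bound.) For every $T$,*
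$$\tfrac14T\omega_T\le R^*(T)\le R_\pi(T)\le C\,(T\omega_T+1).$$
- *(b) (Instance-dependent bound.) For Lebesgue-almost every $\mu$, we have $\sup_TR_\pi(T,\mu)<\infty$.*

The rate in (a) is never worse than $\sqrt T$. It is $O(1)$ when $\Phi$ is strongly convex, since $V$ then has a Lipschitz gradient. For comparison, Berthet and Perchet (2017) prove $O(\log^2T)$ for smooth, strongly convex losses with an interior optimum, in a more general feedback model.

**Maximal Inequality.** The allocation is good at all late times simultaneously.

**Theorem 4.3.** *Let $\Phi$ be jump-free. For $T\ge2$, Algorithm 1 satisfies:*

- *(a) $M_\pi(T)\le C/\sqrt T$ under Tuning I, if $\kappa>0$;*
- *(b) $M_\pi(T)\le CT^{-\delta}$ for some $\delta=\delta(\Phi)>0$ under Tuning II, if $\Phi$ is semialgebraic;*
- *(c) $M_\pi(T)\le C/\log^2T$ under Tuning III, with no further assumption.*

**Technical Challenges.** Improving the precision by a factor $\rho$ takes $2\log\rho$ units of logarithmic time. A route of length $C\log\rho$, which is what one gets by treating each scale separately, could make the allocation fall ever further behind the estimates. The square root in (2) prevents this: for large $\rho$, travel is faster than learning.

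### 4.2 Regret Analysis: Continued

**Lower Bound.** One jump is enough to destroy these guarantees.

**Theorem 4.4.** *If $\Phi$ has a jump, then every policy satisfies $\sum_TR_\pi(T)/T^2=\infty$ and $\lim_TM_\pi(T)>0$. In particular, for each $\eta>0$ we have $R_\pi(T)\ge T/\log^{1+\eta}T$ for infinitely many $T$.*

**Tightness of the Assumptions.** Let $P$ be a polytope of positive dimension obtained by intersecting $\Delta$ with an affine subspace. Its *edge penalty* is the $\ell_1$ distance to the union $\mathcal E$ of its edges. Let $D$ be the graph diameter of $P$, and let $\bar D$ be the largest graph diameter of a face of $P$, including $P$ itself.

**Theorem 4.5.** *Edge penalties are piecewise linear and jump-free. Let $\delta^*$ be the supremum of those $\delta\le1$ for which some policy has $R_\pi(T)=O(T^{1-\delta})$. For a universal $c>0$,*
$$\frac c{K\bar D}\le\delta^*\le\sqrt{\frac{12}D}.$$

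For even $K$, the constraints $x_{2i-1}+x_{2i}=2/K$ define a cube with $D=K/2$. Since $R^*(T)=O(T^{2/3})$, taking $K$ large shows that $\kappa>0$ cannot be dropped from Theorem 4.1(d).

More generally, every polytope with at most $K$ facets is affinely isomorphic to such a $P$, through its suitably scaled slack variables. The polynomial Hirsch conjecture asserts that the graph diameters of these polytopes are bounded by a polynomial in $K$. It is therefore equivalent to the statement that $1/\delta^*\le\mathrm{poly}(K)$ for all edge penalties.

**Adversarial Rewards.** Now let an adversary choose $X_t\in[0,1]^K$ from the past pulls. The learner pulls $\pi_t$ and observes $X_t(\pi_t)$. With $\bar X=T^{-1}\sum_tX_t$, put
$$\mathrm{Reg}_T=TV(\bar X)-\sum_{t=1}^TX_t(\pi_t)+T\Phi(x_T).$$
Let $\Psi$ be the convex envelope of $\Phi$ on $\Delta$, and let $\Gamma=\max_\Delta(\Phi-\Psi)$.

**Theorem 4.6.** *Let $T\ge K$ be known.*

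- *(a) For $\alpha\le1/2$, some policy ensures, against any adversary and with probability at least $1-\alpha$,*
$$\mathrm{Reg}_T\le\Gamma T+C(1+\lambda)\sqrt{KT\log(K/\alpha)},$$
*where $C$ is universal.*
- *(b) If $\lambda\le1$, an adversary can force $\mathrm{Reg}_T\ge\Gamma T-10\sqrt{KT}$ surely, even when the learner observes all rewards.*
- *(c) If $\lambda\le1$ and $K\le m\le T$, then for every policy there is a fixed reward sequence, with fewer than $m$ changes, on which $\mathrm{Reg}_T\ge(\Gamma-10\sqrt{K/m})T$ with probability at least $c(K,m)>0$.*
- *(d) For any $\lambda$, if $S(\mu)$ is non-convex for some $\mu\in\mathcal U$, then (b) and (c) hold with a positive constant in place of $\Gamma$.*

Hence, for $\lambda\le1$, sublinear regret with probability tending to one is possible exactly when $\Phi$ is convex. This holds for both adaptive and oblivious adversaries.

## 5 Comments on the Path-Following Algorithm

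**Comparison with the doubling trick.** Restarting a fixed-horizon algorithm (see Besson and Kaufmann, 2018) mixes old and new allocations, which is harmful for a non-convex penalty. Theorem 4.4 shows that, with a jump, no other conversion works either. Degenne and Koolen (2019) meet a related difficulty when tracking non-convex sets of sampling proportions in pure exploration.

**Connections to Statistical Literature.** Fan and Li (2001) list continuity in the data among the desirable properties of a penalized estimator. Jump-freeness is the analogous property for allocations. Here it is also necessary.

**Origin of the tools.** Joining optimizers through random intermediate objectives is the idea of the shadow vertex method (Brunsch and Röglin, 2013; Dadush and Hähnle, 2016). Paths in the one-skeleton of a general convex body go back to Larman and Rogers (1971). We need the length of such a path, rather than its number of edges, across many scales at once. The adversary in Theorem 4.6 uses a potential argument in the style of Blackwell (1956). A different convex envelope, in the opponent's action, governs the constrained learning problem of Mannor et al. (2009).

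**Limitations.** The hubs are chosen by an averaging argument, and we make no claim of computational efficiency. Our constant in Theorem 4.2 is exponential in $K^2/\kappa$. We do not know whether Theorem 4.3(b) extends to all Lipschitz jump-free penalties. We also do not characterize *expected* regret against oblivious adversaries.

## 6 Examples

**Setting 1: shortfall penalties.** Let
$$\Phi(x)=\sum_k\phi_k\big((\tau_k-x_k)_+\big),\qquad \sum_k\tau_k<1.$$
Assume that each $\phi_k$ is nondecreasing and $\lambda$-Lipschitz on $[0,\tau_k]$, with $\lambda<1$ and $\phi_k(0)=0$. Let $\Gamma_k$ be the largest gap between $\phi_k$ and its convex envelope.

**Corollary 6.1.** *$\Phi$ is jump-free if and only if every $\phi_k$ is convex. Moreover, $\Gamma=\sum_k\Gamma_k-\min_k\Gamma_k$.*

Among concave shortfall charges, the linear one of Fang et al. is thus the only learnable one, in either model. For MCP, with $\tau_k=\tau$ and $\phi_k(s)=A(s-s^2/(2\tau))$, the adversarial regret per round tends to $(K-1)A\tau/8$.

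**Setting 2: a concentration target.** Let $\bar x$ be the uniform allocation and
$$\Phi(x)=A\,\big|\,\|x-\bar x\|_2-r\,\big|,\qquad 0<r<1/K,\quad A>\sqrt K.$$
This penalizes deviations from a target value of the Herfindahl index $\sum_kx_k^2$.

Since $A$ exceeds $\|\mu\|_2$, the set $S(\mu)$ consists of the maximizers of $\langle\mu,\cdot\rangle$ on the sphere where $\Phi=0$. It is a single point unless all means are equal, in which case it is the whole sphere. In particular $\kappa\ge1/K-r$.

For $K=2$ the sphere consists of two points, so there is a jump. For $K\ge3$ it is not contained in a line, so there is none. Without a known horizon, the regret is therefore nearly linear with two arms and $O(\sqrt T)$ with three or more. Against an adversary it is linear for every $K$.

## 7 Conclusion

The penalties that can be learned without a horizon are those with a connected generic solution path. When every arm has a guaranteed share, ignorance of the horizon costs either a constant factor or a factor of at least $T^{1/2-o(1)}$. Against an adversary, with marginal penalties at most one, the regret per round converges to the gap between the penalty and its convex envelope.

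## References

- Agrawal, S. and Devanur, N. (2014). Bandits with concave rewards and convex knapsacks. *EC*.
- Anderson, R. D. and Klee, V. L. (1952). Convex functions and upper semi-continuous collections. *Duke Math. J.*
- Ben-Porat, O. and Torkan, R. (2023). Learning with exposure constraints in recommendation systems. arXiv:2302.01377.
- Berthet, Q. and Perchet, V. (2017). Fast rates for bandit optimization with upper-confidence Frank-Wolfe. *NeurIPS*.
- Besson, L. and Kaufmann, E. (2018). What doubling tricks can and can't do for multi-armed bandits. arXiv:1803.06971.
- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Brunsch, T. and Röglin, H. (2013). Finding short paths on polytopes by the shadow vertex algorithm. *ICALP*.
- Bubeck, S. and Cesa-Bianchi, N. (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*
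- Dadush, D. and Hähnle, N. (2016). On the shadow simplex method for curved polyhedra. *Discrete Comput. Geom.*
- Degenne, R. and Koolen, W. (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *JASA*.
- Fang, G., Li, P. and Samorodnitsky, G. (2022). On penalization in stochastic multi-armed bandits. arXiv:2211.08311.
- Fontaine, X., Berthet, Q. and Perchet, V. (2019). Regularized contextual bandits. *AISTATS*.
- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Larman, D. G. and Rogers, C. A. (1971). Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body. *Mathematika*.
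- Li, F., Liu, J. and Ji, B. (2019). Combinatorial sleeping bandits with fairness constraints. *INFOCOM*.
- Mannor, S., Tsitsiklis, J. and Yu, J. Y. (2009). Online learning with sample path constraints. *JMLR*.
- Patil, V., Ghalme, G., Nair, V. and Narahari, Y. (2020). Achieving fairness in the stochastic multi-armed bandit problem. *AAAI*.
- Robbins, H. (1952). Some aspects of the sequential design of experiments. *Bull. AMS*.
- Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*

## Overview of Appendix

Appendix A constructs the road map. Appendix B proves the upper bounds, and Appendix C treats jumps. Appendices D and E concern edge penalties and adversarial rewards. Appendix F proves Corollary 6.1.

## A Proof of the Road Map (Lemma 3.1)

We use a theorem of Anderson and Klee (1952): for a convex function $V$ on $\mathbb R^K$, the set $\Sigma=\{\nu:\dim\partial V(\nu)\ge2\}$ is a countable union of sets of finite $(K-2)$-dimensional Hausdorff measure. Its projection along any direction is therefore Lebesgue-null in $\mathbb R^{K-1}$. By Fubini's theorem, almost every segment misses $\Sigma$.

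For $u,w\in\mathcal U$, put $\nu(s)=su+(1-s)w$. Call $(u,w)$ *regular* if $[u,w]$ misses $\Sigma$ and $V$ is differentiable at $\nu(s)$ for every dyadic $s\in[0,1]$. Almost every pair is regular. For such a pair, define
$$\Lambda_\epsilon(u,w)=\sup_m\sum_{i<2^m}d_\epsilon\Big(\nabla V\big(\nu(i2^{-m})\big),\nabla V\big(\nu((i+1)2^{-m})\big)\Big).$$
This is symmetric in $(u,w)$ and nonincreasing in $\epsilon$.

**Lemma A.1.** *Let $\Phi$ be jump-free and let $(u,w)$ be regular, with $\Lambda=\Lambda_\epsilon(u,w)<\infty$. Then $\nabla V(w)$ and $\nabla V(u)$ are joined inside $\bigcup_{\nu\in[u,w]}S(\nu)$ by a curve of $d_\epsilon$-length at most $\Lambda$.*

*Proof.* Straight segments are $d_\epsilon$-geodesics, because every coordinate is monotone along them. So the polygon through the gradients at mesh $2^{-m}$ can be parametrized as a 1-Lipschitz map from $[0,\Lambda]$ to $\Delta_\kappa$. By Arzelà–Ascoli, a subsequence of these maps converges uniformly.

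Each point of the limit curve is a limit of points on segments $[\nabla V(\nu_m),\nabla V(\nu'_m)]$. Along a subsequence, $\nu_m$ and $\nu'_m$ converge to a common $\nu\in[u,w]$. By the closed graph property, the point lies in $\operatorname{conv}S(\nu)$. Since $\nu\notin\Sigma$, the set $S(\nu)$ is contained in a line. It is therefore convex. ∎

**Lemma A.2.** *Let $Q'\subset Q\subset\mathcal U$ be cubes of sides $r'\le r$. If $u$ and $w$ are independent and uniform on $Q$ and $Q'$ respectively, then*
$$\mathbb E\,\Lambda_\epsilon(u,w)^2\le\frac{4K^2\,(1+\log(r/r'))}{\kappa+\epsilon}.$$

*Proof.* Let $W$ be a mollification of $V$, with gradient $G$ and Hessian $H\succeq0$. For a small mollification radius, $G\in\Delta_\kappa$ on $Q$. Put
$$h=u-w,\qquad J=\sum_k\frac{H_{kk}}{(G_k+\epsilon)^2}.$$
Let $\Lambda^W$ be the $d_\epsilon$-length of the curve $s\mapsto G(\nu(s))$. Since $(Hh)_k^2\le H_{kk}\,h^\top Hh$, the Cauchy–Schwarz inequality gives
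$$(\Lambda^W)^2=\Big(\int_0^1\sum_k\frac{|(Hh)_k|}{G_k+\epsilon}\,ds\Big)^2\le K\int_0^1h^\top Hh\,ds\int_0^1J\,ds .$$
The first integral on the right equals $\langle h,G(u)-G(w)\rangle\le2r$.

For the second, note that $H_{kk}/(G_k+\epsilon)^2=-\partial_k(G_k+\epsilon)^{-1}$. Integrating in the $k$th coordinate shows that the average of $J$ over any cube of side $b$ in $Q$ is at most $K/(b(\kappa+\epsilon))$.

Given $w$, the point $\nu(s)$ is uniform on such a cube with $b=sr$. Given $u$, it is uniform on one with $b=(1-s)r'$. Splitting the integral at $s=r'/(2r)$, we obtain
$$\mathbb E\int_0^1J\,ds\le\frac K{\kappa+\epsilon}\int_0^1\frac{ds}{\max\{sr,(1-s)r'\}}\le\frac{K\,(1+\log(2r/r'))}{(\kappa+\epsilon)\,r}.$$
This proves the stated bound for $\Lambda^W$.

As the mollification radius tends to zero, $G\to\nabla V$ at every point of differentiability. Hence $\Lambda_\epsilon\le\liminf\Lambda^W$ for regular pairs, and Fatou's lemma completes the proof. ∎

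**Lemma A.3.** *If $\Phi$ is semialgebraic and $\epsilon>0$, then $\Lambda_\epsilon(u,w)\le C\log(1+1/\epsilon)$ for every regular pair.*

*Proof.* The sets $\{s\in[0,1]:x_k>a\text{ for some }x\in S(\nu(s))\}$ form a semialgebraic family in $(u,w,a)$. The members of such a family have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3), say $n_0$. Along any dyadic mesh, the $k$th coordinate of the gradient thus crosses each level $a$ at most $2n_0$ times. Its contribution to $\Lambda_\epsilon$ is at most $2n_0\int_0^1da/(a+\epsilon)$. ∎

**Proof of Lemma 3.1.** Let $Q\in\mathcal Q_j$. By Lemma A.2 and Fubini's theorem, there is a point $\nu_Q\in Q$ such that $(\nu_Q,u)$ is regular for almost every $u\in Q$ and
$$\mathbb E_u\,\Lambda_{\epsilon_{j+1}}(\nu_Q,u)^2\le\frac{4K^2}{\kappa+\epsilon_{j+1}}.$$
Set $\xi(Q)=\nabla V(\nu_Q)$.

Given $Q,Q',Q^*$ as in the lemma, draw $u,z,w$ independently and uniformly from $Q,Q^*,Q'$. Consider the chain $\nu_Q,u,z,w,\nu_{Q'}$. Its four links are almost surely regular and lie in $Q^*$. On each link, the expectation of $\Lambda_{\epsilon_j}$ is at most a quarter of (2). Some regular realization therefore has total at most (2). Apply Lemma A.1 to each link. Lemma A.3 gives the last assertion. ∎

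## B Proof of Upper Bounds (Theorems 4.2 and 4.3)

Constants absorb all $T<t_1$, so assume $T\ge t_1$.

**Tracking.** Each function $t\mapsto ty_k(t)$ is nondecreasing. In step 2, $t\epsilon(t)$ is constant and the denominator of $y_k$ decreases. In step 3, $\log(\gamma_k+\epsilon)$ is 1-Lipschitz in $\log t$. At all other times $y$ is constant.

An eligible arm always exists, since $\sum_kN_k(t-1)<t$. By induction, $N_k(t)\le ty_k(t)+1$ for all $k$, and hence $N_k(t)\ge ty_k(t)-K+1$. It follows that
$$\|x_t-\gamma(t)\|_1\le2K/t+2K\epsilon(t). \tag{3}$$

Up to time $s_j\ge t_j$ we have $y_k\ge(\kappa+\epsilon_j)/(K+1)$. Therefore
$$N_k(\lfloor s_j\rfloor)\ge(K+3)r_j^{-2}-K\ge2r_j^{-2}\ge\sum_{i\le j}r_i^{-2}.$$
So the rewards required in step 1 have been observed, and the policy is well defined.

**Estimation.** Put $Y_0=4$ and $Y_j=2+2\|\hat\mu_j-\mu\|/r_j$ for $j\ge1$. The estimates use fixed, disjoint blocks of each arm's reward sequence, so the $Y_j$ are independent. By sub-Gaussianity, each of their moments is bounded by a constant depending only on $K$ and the order of the moment.

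Every point of $Q_j$ is within $r_jY_j$ of $\mu$. Put $Z_j=Y_{j-1}Y_j$, and note that $Z_j\ge Y_{j-1}+Y_j$. The cube $Q_j^*$ used in stage $j$ then satisfies
$$r_j^*\le r_{j-1}Z_j,\qquad\|\nu-\mu\|\le2r_{j-1}Z_j\quad\text{for all }\nu\in Q_j^*. \tag{4}$$
During stage $j$ we have $\gamma(t)\in S(Q_j^*)$, so $\ell_\mu(\gamma(t))\le4r_{j-1}Z_j$. Together with (3) and $\epsilon_j\le r_j$, this gives
$$\sup_{t\ge T}\ell_\mu(x_t)\le\frac CT+C\sum_{j\ge1}r_{j-1}Z_j\mathbf 1\{s_{j+1}>T\}. \tag{5}$$

Let $\Lambda_j$ be the logarithmic time spent in steps 2 and 3 of stage $j$. Then $s_{j+1}=\max\{t_{j+1},s_je^{\Lambda_j}\}$, and consequently
$$\log s_{j+1}\le\log t_{j+1}+\sum_{i\le j}\Lambda_i. \tag{6}$$

**Proof of Theorem 4.3(b).** Both $\Lambda_j$ and $\log t_j$ are at most $C2^j$. By (6), $\log s_{j+1}\le B2^j$ for some constant $B\ge1$. Thus $s_{j+1}>T$ implies $r_{j-1}<T^{-\delta}$, where $\delta=(\log2)/B$. Take expectations in (5) and sum. ∎

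**Proof of Theorem 4.3(c).** By (2) and (4), $\Lambda_j\le C2^{j/2}Z_j$. By (6), the $L^8$ norm of $\log s_{j+1}$ is at most $C2^{j/2}$. The Cauchy–Schwarz and Markov inequalities give
$$\mathbb E\big[Z_j\mathbf 1\{s_{j+1}>T\}\big]\le C\min\{1,\,4^j/\log^4T\}.$$
Multiplying by $r_{j-1}$ and summing over $j$ gives $C/\log^2T$. ∎

**The delay under Tuning I.** Let $B\ge1$ be a bound on all $\mathbb EY_j^6$ that depends only on $K$. Choose the integer $\rho$ so that
$$\log\rho\ge128K^2/\kappa,\qquad\rho^2\ge2B.$$
By (2) and (4),
$$\Lambda_j\le\frac{8K}{\sqrt\kappa}\sqrt{1+\log(\rho Z_j)}\le\log(\rho Z_j).$$
Since $t_{j+1}=\rho^2t_j$, the delays $L_j=s_j/t_j$ satisfy $L_1=1$ and $L_{j+1}\le\max\{1,L_jZ_j/\rho\}$. Iterating this queueing recursion,
$$L_{j+1}^2\le\sum_{m=0}^j\rho^{-2m}\prod_{i=j-m+1}^jZ_i^2 .$$
After multiplication by $Z_j^2$, the $m$th product involves at most $m+2$ of the independent variables $Y_i\ge1$, each to a power at most six. Hence
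$$\mathbb E[Z_j^2L_{j+1}^2]\le\sum_{m\ge0}\rho^{-2m}B^{m+2}\le2B^2. \tag{7}$$

**Proof of Theorem 4.3(a).** By (7), $\mathbb E[Z_j\mathbf 1\{s_{j+1}>T\}]\le C\min\{1,(t_j/T)^2\}$. Also $r_{j-1}=Ct_j^{-1/2}$. The sum in (5) therefore has expectation at most $C/\sqrt T$. ∎

**Proof of Theorem 4.2.** If $T$ lies in stage $j$, choose $\nu\in Q_j^*$ with $\gamma(T)\in S(\nu)$. In that case $t_j\le T<\rho^2t_jL_{j+1}$, so (4) gives
$$T\|\nu-\mu\|^2\le C\,\frac T{t_j}\,Z_j^2\le C\,\frac{t_j}T\,Z_j^2L_{j+1}^2 .$$
Summing over the $j$ with $t_j\le T$ and using (7), we obtain
$$\mathbb E\big[T\|\nu-\mu\|^2\big]\le C. \tag{8}$$
Moreover, $\nu$ is at distance at least $r_j\ge T^{-1/2}$ from the boundary of $[0,1]^K$.

*Upper bound in (a).* Put $m=\max\{1,\lceil2\sqrt T\|\mu-\nu\|\rceil\}$ and $h=(\mu-\nu)/m$. The points $\nu+ih$, for $-1\le i\le m$, lie in $[0,1]^K$. Thus the second differences of $v_i=V(\nu+ih)$ are at most $\omega_T$.

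Since $\gamma(T)\in\partial V(\nu)$, we have $\langle h,\gamma(T)\rangle\ge v_0-v_{-1}$. Therefore
$$\ell_\mu(\gamma(T))=v_m-v_0-m\langle h,\gamma(T)\rangle\le\sum_{i=1}^m\big[(v_i-v_{i-1})-(v_0-v_{-1})\big]\le m^2\omega_T .$$
By (8), $\mathbb Em^2\le C$. Now apply (3).

*Lower bound in (a).* Take any pair $(\nu,h)$ allowed in the definition of $\omega_T$. For every $x$,
$$\ell_{\nu+h}(x)+\ell_{\nu-h}(x)\ge V(\nu+h)+V(\nu-h)-2V(\nu).$$
Over $T$ rounds, the Gaussian instances $\nu\pm h$ have relative entropy at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So on one of them the expected loss is at least a quarter of the right-hand side.

*Part (b).* By Alexandrov's theorem and the Lipschitz continuity of $V$, for almost every $\mu$ there is a constant $c_\mu$ such that
$$V(\mu+h)\le V(\mu)+\langle\nabla V(\mu),h\rangle+c_\mu\|h\|^2\quad\text{for all }h.$$
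Take $h=\nu-\mu$. Using $\langle h,\gamma(T)\rangle\le V(\nu+h)-V(\nu)$ and convexity, we get
$$\ell_\mu(\gamma(T))\le V(\mu)-2V(\mu+h)+V(\mu+2h)\le4c_\mu\|h\|^2 .$$
The claim follows from (3) and (8). ∎

## C Proof of the Lower Bound (Theorem 4.4 and Lemma 2.1)

Suppose there is a jump at $\mu$. Let $p,q$ be the endpoints of $\operatorname{conv}S(\mu)$, and choose $z\in[p,q]\setminus S(\mu)$. Put $v=q-p$ and $f(x)=\langle v,x-z\rangle$.

Then $f(p)<0<f(q)$, and $f$ does not vanish on $S(\mu)$. By compactness there are $a,b>0$ such that $|f|\ge2a$ on $S(\mu)$ and $\ell_\mu\ge2b$ on the slab $\{|f|\le a\}$. Comparing with $q$ gives, for $s>0$,
$$f(x)\le a\quad\Longrightarrow\quad\ell_{\mu+sv}(x)\ge\ell_\mu(x)+s\,(f(q)-f(x))\ge sa. \tag{9}$$
The symmetric statement holds for $\mu-sv$.

**Proof of Lemma 2.1.** If there is a jump, then $S(\nu)$ avoids the slab for all $\nu$ near $\mu$. By (9), the sets $S(\mu\pm sv)$ lie on opposite sides of it for small $s$. The closed graph property extends this to nearby endpoints. So an open set of segments have disconnected solution paths.

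If there is no jump, then $S$ has convex values along every segment that misses $\Sigma$. An upper semicontinuous map with nonempty connected values sends a segment to a connected set. ∎

**Proof of Theorem 4.4.** If either conclusion fails, then $\liminf_mR_\pi(m)/m=0$. We assume this and show that both conclusions hold.

For large $n$, the vectors $\mu^\pm=\mu\pm v/(2\sqrt n)$ lie in $\mathcal U$, and $\ell_{\mu^\pm}\ge b$ on the slab. Their Gaussian instances are within total variation distance $1/2$ over $n$ rounds. Hence
$$\mathbb P_+(f(x_n)\le0)+\mathbb P_-(f(x_n)\ge0)\ge\tfrac12.$$
By symmetry, suppose that the first probability is at least $1/4$.

By (9) and our assumption, there is $m>n$ with $\mathbb P_+(f(x_m)\le a)\le1/8$. So with probability at least $1/8$, the sequence $f(x_t)$ passes from $(-\infty,0]$ to $(a,\infty)$ between times $n$ and $m$.

Its increment in round $t$ is at most $2/t$. On this event, therefore,
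$$\sum_{t>n}\frac{\mathbf 1\{|f(x_t)|\le a\}}t\ge\frac a2-\frac1n\ge\frac a4 .$$
Thus $M_\pi(n)\ge b/8$ and $\sum_{t>n}R_\pi(t)/t^2\ge ab/32$ for every large $n$. Both conclusions follow. ∎

## D Proof for Edge Penalties (Theorem 4.5)

The $\ell_1$ distance to a finite union of segments is piecewise linear. Let $x'$ be a point of $\mathcal E$ nearest to $x$. Since $|\langle\mu,x-x'\rangle|\le\frac12\|x-x'\|_1$, we have $V(\mu)=\max_P\langle\mu,\cdot\rangle$ and
$$\ell_\mu(x)\ge\tfrac12\|x-x'\|_1+V(\mu)-\langle\mu,x'\rangle. \tag{10}$$
So $S(\mu)$ is the graph of the optimal face. It is contained in a line only when that face is a vertex or an edge. Hence there is no jump.

**Lower bound on $\delta^*$.** Run Tuning II with a different road map. Let each hub be a vertex in $S(Q)$. Join two hubs by a shortest edge path in the smallest face $F$ containing both.

The midpoint of the two hubs lies in the relative interior of $F$. The function $V(\mu)-\langle\mu,\cdot\rangle$ is affine and nonnegative on $P$, and it equals $\ell_\mu$ on $\mathcal E$. Its maximum on $F$ is therefore at most $C$ times its value at the midpoint. Here $C$ depends only on $P$, because there are finitely many pairs of vertices. Thus (5) remains valid.

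Each edge has $d_\epsilon$-length at most $K\log(1+1/\epsilon)$. So the constant $B$ in the proof of Theorem 4.3(b) is at most a universal multiple of $K\bar D$.

**Upper bound on $\delta^*$.** Suppose $R_\pi(T)=O(T^{1-\delta})$ with $0<\delta\le1$. For large $n$, put $m=\lceil n^{2/\delta}\rceil$ and $\eta=n^{-\delta/3}$.

A vertex $p$ is the only point of $P$ that vanishes on $\{k:p_k=0\}$. Define $\mu^p_k=\frac12-\frac1n\mathbf 1\{p_k=0\}$. By (10), $\ell_{\mu^p}(x)\ge c\|x-p\|_1/n$. Under $\mu^p$, it follows that $\mathbb E\|x_m-p\|_1\le C/n$.

If $x_t$ is at distance at least $\eta$ from $\mathcal E$, then $x_{t'}$ is at distance at least $\eta/2$ for $t\le t'\le t(1+\eta/4)$. Such an excursion contributes at least $c\eta^2$ to $\sum_{t'\ge n}\ell_{\mu^p}(x_{t'})/t'$, a sum whose expectation is $O(n^{-\delta})$. Consequently, with probability $1-o(1)$ under $\mu^p$, the allocation stays within $\eta$ of $\mathcal E$ from time $n$ on, and $\|x_m-p\|_1\le\eta$.

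Choose vertices $p,q$ at graph distance $D$. Let $a$ be an endpoint, selected by a fixed rule, of the edge nearest to $x_n$. The laws of $x_n$ under $\mu^p$ and $\mu^q$ differ by $o(1)$ in total variation. Exchanging $p$ and $q$ if necessary, $a$ is at graph distance at least $D/2$ from $p$ with probability at least $1/2-o(1)$ under $\mu^p$. Fix a trajectory on which this event and the preceding one both occur.

One round moves the allocation by at most $2/n\le\eta$. For small $\eta$, the nearest edge can thus change only within $C\eta$ of a vertex shared by the old and new edges. Between times $n$ and $m$, the trajectory therefore makes at least $D/2-1$ successive passages between the $C\eta$-neighborhoods of distinct vertices.

For a passage from vertex $b$ at time $t$ to vertex $b'$ at time $t'$, there is a coordinate with $b_k>0=b'_k$. Since $N_k$ is nondecreasing, $t(b_k-C\eta)\le C\eta t'$. Hence $t'/t\ge c/\eta$, and
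$$m/n\ge(c/\eta)^{D/2-1}.$$
Letting $n\to\infty$ gives $2/\delta-1\ge(D/2-1)\delta/3$. This implies $D\le12/\delta^2$. ∎

## E Proof for Adversarial Rewards (Theorem 4.6)

Recall that $\Psi(x)$ is the minimum of $\mathbb E\Phi(U)$ over $\Delta$-valued random vectors $U$ with mean $x$.

We first check that $\Psi$ has the same Lipschitz bound as $\Phi$. Given $y\ne x$, remove the fraction $(x_k-y_k)_+/x_k$ from each coordinate $U_k$, reading $0/0$ as $0$. Redistribute the removed mass in proportion to $(y-x)_+$. The resulting $U'$ has mean $y$, and $\mathbb E\|U-U'\|_1\le\|x-y\|_1$, which proves the claim. At interior points of $\Delta$, the function $\Psi$ therefore has a subgradient in $[0,\lambda]^K$, after adding a multiple of $\mathbf 1$.

**Proof of (a).** For rewards in $[0,1]$ and any adaptive adversary, Exp3.P has regret at most $5.15\sqrt{KT\log(K/\alpha)}$ with probability $1-\alpha$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.2). Its sampling distributions $p_t$ lie in the interior of $\Delta$.

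Run it, with confidence $\alpha/3$, on the rewards $(X_t-g_t+\lambda\mathbf 1)/(1+\lambda)$, where $g_t\in[0,\lambda]^K$ is a subgradient of $\Psi$ at $p_t$. Write $E$ for any quantity bounded by a universal multiple of $(1+\lambda)\sqrt{KT\log(K/\alpha)}$. For all $x\in\Delta$,
$$\sum_t\big(\langle X_t,x\rangle-X_t(\pi_t)\big)+\sum_t\big(g_t(\pi_t)-\langle g_t,x\rangle\big)\le E .$$

By Azuma's inequality, $\sum_tg_t(\pi_t)\ge\sum_t\langle g_t,p_t\rangle-E$. Applying the same inequality to all $2^K$ sign vectors gives $\lambda\|N(T)-\sum_tp_t\|_1\le E$. These three bounds hold together with probability at least $1-\alpha$.

By convexity and the Lipschitz bound, the second sum in the display is at least
$$T\Psi(x_T)-T\Psi(x)-E\ \ge\ T\Phi(x_T)-\Gamma T-T\Phi(x)-E .$$
Maximizing over $x$ proves (a). ∎

**Proof of (b)–(d).** Fix $x\in\Delta$ and $K\le m\le T$. Split the rounds into at most $m$ blocks of length $n=\lceil T/m\rceil$, the last possibly shorter. Let $q^i$ be the deficit vector $(tx-N(t))/n$ just before block $i$.

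Put $b=\lceil\sqrt{m/K}\rceil$ and $\sigma(u)=\min\{1,u_+/b\}$. Throughout block $i$, the adversary gives arm $k$ the reward $\sigma(\lfloor q_k^i\rfloor)$.

Within a block the deficit changes by at most 1 in sup norm and at most 2 in $\ell_1$ norm. Also $|\sigma(\lfloor q^i_k\rfloor)-\sigma(u)|\le2/b$ for $u$ between $q^i_k$ and $q^{i+1}_k$. Since $\int_0^u\sigma\ge u_+-b/2$, telescoping gives
$$\sum_t\big(\langle X_t,x\rangle-X_t(\pi_t)\big)=n\sum_{i,k}\sigma(\lfloor q^i_k\rfloor)(q^{i+1}_k-q^i_k)\ge\frac T2\|x-x_T\|_1-n\Big(\frac{Kb}2+\frac{4m}b\Big).$$
The error term is at most $10T\sqrt{K/m}$. Because $V(\bar X)\ge\langle\bar X,x\rangle-\Psi(x)$, we surely have
$$\frac{\mathrm{Reg}_T}T\ge\min_{y\in\Delta}\Big\{\Phi(y)+\tfrac12\|x-y\|_1\Big\}-\Psi(x)-10\sqrt{K/m}. \tag{11}$$

If $\lambda\le1$, the minimum equals $\Phi(x)$. Taking $x$ to maximize $\Phi-\Psi$, with $m=T$, proves (b).

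For (c), the adversary produces one of at most $(b+1)^{Km}$ reward sequences. One of them is produced with probability at least $(b+1)^{-Km}$ over the learner's random seed. For those seeds, the learner acts identically when that sequence is fixed in advance.

For (d), take $x\in\operatorname{conv}S(\mu)\setminus S(\mu)$, so that $\Psi(x)=\langle\mu,x\rangle-V(\mu)$. The first two terms on the right of (11) then equal
$$\min_y\Big\{\ell_\mu(y)+\tfrac12\|x-y\|_1-\langle\mu,x-y\rangle\Big\}.$$
The expression in braces is positive at $y=x$. It is also positive for $y\ne x$, because $\max_k\mu_k-\min_k\mu_k<1$. By compactness its minimum is positive. ∎

## F Proof of Corollary 6.1

If every $\phi_k$ is convex, so is $\Phi$, and there is no jump.

Suppose instead that $\phi_1$ is not convex. Let $a$ be the slope of its convex envelope on a maximal interval where the two differ. This is the slope of a chord of $\phi_1$, so $0\le a\le\lambda$. Moreover $a\ne0$, since a monotone function coincides with any flat chord. The maximizers of $as-\phi_1(s)$ on $[0,\tau_1]$ do not form an interval.

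Choose $\mu_2\in(\lambda,1)$, $\mu_1=\mu_2-a$, and $0<\mu_k<\mu_2-\lambda$ for $k\ge3$. Moving mass to arm 2 shows that every optimal allocation has $x_k=0$ for $k\ge3$ and $x_1\le\tau_1$. Then $x_2>\tau_2$. With $s=\tau_1-x_1$, the objective is $as-\phi_1(s)$ plus a constant. So $\Phi$ has a jump at $\mu$.

To compute $\Gamma$, let $\psi_k$ be the convex envelope of $\phi_k$. It is nondecreasing and vanishes at zero, so $\sum_k\psi_k((\tau_k-x_k)_+)$ is a convex minorant of $\Phi$. Every allocation has an arm above its quota, and that arm contributes nothing to the gap. Hence $\Gamma\le\sum_k\Gamma_k-\min_k\Gamma_k$.

Conversely, let $j$ minimize $\Gamma_j$. For each $k\ne j$, choose a shortfall $s_k$ attaining $\Gamma_k$, and a random shortfall $U_k\in[0,\tau_k]$ with mean $s_k$ and $\mathbb E\phi_k(U_k)=\psi_k(s_k)$. Give arm $k$ the share $\tau_k-U_k$, and give arm $j$ the remainder, which exceeds $\tau_j$. At the mean of this random allocation, $\Phi-\Psi\ge\sum_{k\ne j}\Gamma_k$. ∎
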